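\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Gpr}{\Gamma_{\mathrm{pr}}}
\newcommand{\Gpos}{\Gamma_{\mathrm{pos}}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A sharp ensemble size threshold for ensemble Kalman randomized maximum likelihood estimation}}
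\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the long-time behavior of ensemble Kalman randomized maximum likelihood estimation with finitely many particles, for linear inverse problems. Stavrinides and Qian, who introduced the method, proved exponential convergence in the limit of infinitely many particles. Let $J$ be the ensemble size and let $r\le J-1$ be the number of observable directions spanned by the initial ensemble. For almost every initial ensemble, the particles converge almost surely to their randomized maximum likelihood estimators in these directions if and only if $J\ge r+2$, and we identify the exact exponential rate. In particular, $d+2$ particles converge to independent exact samples of a $d$-dimensional Gaussian posterior. When $J=r+1$, which is the usual situation for small ensembles, the outcome is decided by the sign of a determinant that is known after one iteration. If the sign is negative, the ensemble collapses in exactly one of the $r$ directions, at rate $1/i$. We compute the probability of this event exactly. Duplicating one particle removes the failure. For ensembles of size proportional to $r$, we also prove a non-asymptotic bound that improves on the known mean field rate.
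\end{abstract}

\section{Introduction}

Inverse problems ask for an unknown parameter $v$ given noisy data $y$ that depend on $v$ through a forward operator $H$. In the Bayesian formulation~\cite{Stuart} the answer is a probability distribution, and one wants samples from it. When $H$ is costly and its derivatives are unavailable, it is natural to use an ensemble of interacting particles. Each particle costs one evaluation of $H$ per iteration, so the number of particles that a method needs is a basic question.

Ensemble Kalman inversion (EKI)~\cite{ILS} and its Tikhonov-regularized form~\cite{CST} use such an ensemble to solve least squares problems. The linear theory of EKI is well developed~\cite{SS,BSWW,BW,QB}. The particles collapse together at an algebraic rate, so their limit is a point estimate. Non-asymptotic bounds are known for a single ensemble Kalman update~\cite{AS,KWBN}, and square-root variants with inflation have been analyzed at finite ensemble size~\cite{CHMW}.

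Several ensemble methods are designed to sample instead. The iterative smoother of Chen and Oliver~\cite{CO} is based on randomized maximum likelihood estimation (RMLE), but it is biased at finite ensemble size even for linear Gaussian problems~\cite{RSE}. The interacting Langevin diffusion of Garbuno-Inigo, N\"usken and Reich~\cite{GNR} is ergodic for the posterior in $\R^d$ with $d+2$ particles. Those authors observe that with $d+1$ particles the nondegenerate ensembles form two connected components~\cite[Remark~12]{GNR}. The same topological fact lies behind the threshold found here.

Stavrinides and Qian~\cite{SQ} proposed \emph{ensemble Kalman RMLE}, in which each particle of EKI receives its own perturbed data, drawn once and then kept fixed. For linear $H$ they proved that, in the mean field limit $J\to\infty$, each particle converges exponentially to the solution of its own perturbed problem, in the directions that are observable and populated by the ensemble. Their experiments show convergence for $J=10000$ but not for $J=10$. To our knowledge, no convergence theorem is available for this method at any finite $J$.

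The finite system is harder for two reasons. Its covariances at different iterations do not share eigenvectors, so the spectral argument of~\cite{SQ} does not apply. It also has manifolds of spurious fixed points, at which the ensemble has lost rank. The usual way to show that an iteration avoids such points is to find a linearly unstable direction and apply the stable manifold theorem~\cite{Lee}, but these fixed points have no such direction. We keep the covering argument of~\cite{Lee} and replace its local step by one based on a nearly conserved skew-symmetric matrix.

This paper makes four contributions.
\begin{enumerate}
\item We prove that, for almost every initial ensemble spanning $r$ observable directions, $J\ge r+2$ is necessary and sufficient for almost sure convergence to the RMLE solutions, and we find the exact rate.
\item For $J=r+1$ we give an exact criterion for failure, its exact probability, and the limit and rate when it occurs.
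\item We prove a non-asymptotic bound for every initial ensemble. If $\lambda_r\le1$ is the smallest observable initial variance, it lowers the iteration count for accuracy $\epsilon$ from the $O(\lambda_r^{-1}\log(1/\epsilon))$ of~\cite{SQ} to $O(\lambda_r^{-1/2}+\log(1/\epsilon))$, using $O(r)$ particles.
\item We deduce that $d+2$ is the smallest ensemble size for which the method converges almost surely to independent samples of a Gaussian posterior on $\R^d$.
\end{enumerate}

Section~\ref{sec:back} recalls the problem, the method and the mean field theorem. Section~\ref{sec:main} states our results, and Section~\ref{sec:bayes} applies them to Bayesian inference. Section~\ref{sec:analysis} contains the main proofs, and Section~\ref{sec:concl} lists what remains open.

\section{Background}\label{sec:back}

We fix notation in Section~\ref{sec:problem} and review the method of~\cite{SQ} in Section~\ref{sec:method}.

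\subsection{Problem formulation}\label{sec:problem}

Let $H\in\R^{n\times d}$, let $\Gamma\in\R^{n\times n}$ be a positive definite noise covariance, and let $y\in\R^n$. Put $H^+=(H^\top\Gamma^{-1}H)^\dagger H^\top\Gamma^{-1}$ and $v^\star=H^+y$. RMLE draws perturbed data and solves the corresponding weighted least squares problems:
\[
y^{(j)}=y+\varepsilon^{(j)},\qquad \varepsilon^{(j)}\sim\cN(0,\Gamma)\ \text{i.i.d.},\qquad v_\star^{(j)}=H^+y^{(j)},\qquad j=1,\dots,J.
\]
A prior $\cN(\mu_{\rm pr},\Gpr)$ with $\Gpr\succ0$ is included by replacing $y,H,\Gamma$ with
\begin{equation}\label{eq:rls}
\begin{bmatrix}y\\ \mu_{\rm pr}\end{bmatrix},\qquad
\begin{bmatrix}H\\ I\end{bmatrix},\qquad
\begin{bmatrix}\Gamma&\\&\Gpr\end{bmatrix}.
\end{equation}
The $v_\star^{(j)}$ are then independent samples of the posterior $\cN(\mu_{\rm pos},\Gpos)$, where $\Gpos^{-1}=H^\top\Gamma^{-1}H+\Gpr^{-1}$.

We write $\langle a,b\rangle_H=a^\top H^\top\Gamma^{-1}Hb$, with seminorm $\|\cdot\|_H$. The Euclidean and Frobenius norms are $|\cdot|$, and the spectral norm is $\|\cdot\|$. The notation $a_i\asymp b_i$ means that $a_i/b_i$ lies between two positive constants for all large $i$. These constants may depend on the realization.

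\subsection{Ensemble Kalman RMLE}\label{sec:method}

Starting from $v_0^{(1)},\dots,v_0^{(J)}$, chosen independently of the perturbations, the method iterates
\begin{equation}\label{eq:alg}
v_{i+1}^{(j)}=v_i^{(j)}+K_i\big(y^{(j)}-Hv_i^{(j)}\big),\qquad
K_i=C_iH^\top(HC_iH^\top+\Gamma)^{-1}.
\end{equation}
Here $C_i=\Cov[v_i]$ is the sample covariance of the particles, normalized by $J-1$. The residuals are $\omega_i^{(j)}=v_i^{(j)}-v_\star^{(j)}$.

The following projectors come from~\cite{QB,SQ}. Given a covariance $C$, write
\begin{equation}\label{eq:proj}
\begin{gathered}
\Gamma^{-1/2}HCH^\top\Gamma^{-1/2}=O\Lambda O^\top,\qquad
U=CH^\top\Gamma^{-1/2}O\Lambda^{-1},\\
P=UU^\top H^\top\Gamma^{-1}H,\qquad S=I-P,
\end{gathered}
\end{equation}
where $O^\top O=I_r$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. Since $\Gamma^{-1/2}HU=O$, the columns of $U$ are orthonormal for $\langle\cdot,\cdot\rangle_H$. Their span $\ran P$ is the observable and populated subspace.

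Take $C$ to be the covariance of the initial distribution. Theorems~3.5 and~3.6 of~\cite{SQ} show that the mean field particles converge to $Pv_\star^{(j)}+Sv_0^{(j)}$. After $i+1$ steps, the $P$-component of their residual has been reduced by at least the factor
\begin{equation}\label{eq:old}
e^{-(i-1)\gamma},\qquad \gamma=\lambda_r/(1+2\lambda_r).
\end{equation}

\section{Ensemble Kalman RMLE with a finite ensemble}\label{sec:main}

Section~\ref{sec:reduce} reduces~\eqref{eq:alg} to a matrix iteration. Section~\ref{sec:results} states the convergence results, whose proofs are in Section~\ref{sec:analysis}.

\subsection{The finite-ensemble iteration}\label{sec:reduce}

From now on the objects in~\eqref{eq:proj} are built from the \emph{sample} covariance $C=C_0$. We assume $r\ge1$, since otherwise no particle moves. Unless stated otherwise, the initial ensemble is fixed and probabilities refer to the perturbations. Put $N=J-1$, so that $r\le N$, and define
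\[
x_i^{(j)}=O^\top\Gamma^{-1/2}Hv_i^{(j)}\in\R^r,\qquad e^{(j)}=O^\top\Gamma^{-1/2}y^{(j)}\in\R^r.
\]
Let the columns of $\Omega\in\R^{J\times N}$ be an orthonormal basis of $(1,\dots,1)^\perp$. The anomaly matrix of an ensemble is $\cA[a]=N^{-1/2}[a^{(1)},\dots,a^{(J)}]\Omega$, so that $\Cov[a]=\cA[a]\cA[a]^\top$. Set
\[
X_i=\cA[x_i],\qquad E=\cA[e],\qquad D_i=X_i-E .
\]
The entries of $E\in\R^{r\times N}$ are independent $\cN(0,1/N)$ variables. Hence $E$ and $D_0$ have rank $r$ almost surely. Because $X_0X_0^\top=\Lambda$, we may choose $\Omega$, depending only on the initial ensemble, so that $X_0=[\Lambda^{1/2},0]$.

\begin{proposition}\label{prop:reduce}
We have $Pv_i^{(j)}=Ux_i^{(j)}$ and $Pv_\star^{(j)}=Ue^{(j)}$, so $\|P\omega_i^{(j)}\|_H=|x_i^{(j)}-e^{(j)}|$. Moreover,
\begin{align}
v_{i+1}^{(j)}&=v_i^{(j)}-\cA[v_i]X_i^\top(I+X_iX_i^\top)^{-1}\big(x_i^{(j)}-e^{(j)}\big),\label{eq:v}\\
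x_i^{(j)}-e^{(j)}&=M_i\big(x_0^{(j)}-e^{(j)}\big),\qquad M_0=I,\quad M_{i+1}=(I+X_iX_i^\top)^{-1}M_i.\label{eq:M}
\end{align}
In particular $D_i=M_iD_0$ and
\begin{equation}\label{eq:f}
X_{i+1}=f(X_i),\qquad f(X)=E+(I+XX^\top)^{-1}(X-E).
\end{equation}
\end{proposition}

\begin{proof}
The first claims follow from $P=UO^\top\Gamma^{-1/2}H$ and the normal equations for $v_\star^{(j)}$. Each increment in~\eqref{eq:alg} lies in $\ran C_i$, so $\ran C_i\subset\ran C_0$ by induction. Since $\Gamma^{-1/2}H$ maps $\ran C_0$ onto $\ran O$, we get $\Gamma^{-1/2}H\cA[v_i]=OX_i$. Therefore
\[
K_i=\cA[v_i]X_i^\top O^\top(I+OX_iX_i^\top O^\top)^{-1}\Gamma^{-1/2}
=\cA[v_i]X_i^\top(I+X_iX_i^\top)^{-1}O^\top\Gamma^{-1/2},
\]
which gives~\eqref{eq:v}. Applying $O^\top\Gamma^{-1/2}H$ gives~\eqref{eq:M}, and taking anomalies gives~\eqref{eq:f}.
\end{proof}

\subsection{Linear finite-ensemble analysis}\label{sec:results}

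Our main result covers every ensemble size, since $J\ge r+1$ always holds. Let $\beta=\lambda_{\min}(EE^\top)$.

\begin{theorem}\label{thm:main}
For each $r\ge1$ and $J\ge r+1$ there is a Lebesgue null set $\cZ_{r,J}\subset\R^r$, empty if $J\ge2r+1$, such that the following hold almost surely whenever $(\lambda_1,\dots,\lambda_r)\notin\cZ_{r,J}$.
\begin{enumerate}[(a)]
\item Suppose that $J\ge r+2$, or that $J=r+1$ and $\det(X_1E^\top)>0$. Then for every $j$,
\[
v_i^{(j)}\to Pv_\star^{(j)}+Sv_0^{(j)}+\zeta^{(j)}\quad\text{for some }\zeta^{(j)}\in\ran C_0\cap\ker H,
\]
and $\max_j\|P\omega_i^{(j)}\|_H\asymp(1+\beta)^{-i}$.
\item Suppose that $J=r+1$ and $\det(X_1E^\top)<0$. Then the $Pv_i^{(j)}$ have limits $p^{(j)}$, and
\[
\max_j\|Pv_i^{(j)}-p^{(j)}\|_H\asymp 1/i .
\]
There is a nonzero $u\in\ran P$ such that $\langle u,p^{(j)}\rangle_H$ does not depend on $j$, and the errors $p^{(j)}-Pv_\star^{(j)}$ are multiples of $u$, not all zero.
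\end{enumerate}
\end{theorem}

For $J\ge r+2$, the $P$-components of the limits are thus independent, with exactly the law $\cN(Pv^\star,P(H^\top\Gamma^{-1}H)^\dagger P^\top)$. The term $\zeta^{(j)}$ is invisible to $H$ and vanishes for the regularized problem~\eqref{eq:rls}. Remark~\ref{rem:zeta} shows that it also disappears in the mean field limit. The next result gives the probability of case~(b). Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:prob}
Let $J=r+1$, with any initial ensemble. Almost surely $\det(X_1E^\top)\neq0$. If this determinant is negative, the $P\omega_i^{(j)}$ do not all tend to zero. With $\theta$ uniform on the unit sphere of $\R^r$,
\begin{equation}\label{eq:prob}
\Prob\big(\det(X_1E^\top)<0\big)=\E\,\Phi\Big(\sqrt{(J-1)\,\theta^\top\Lambda^{-1}\theta}\Big)-\frac12 .
\end{equation}
\end{theorem}

This probability is at least $\Phi(\sqrt{(J-1)/\lambda_1})-\frac12>0$, and it is close to $\frac12$ when $\lambda_1\ll J$. So the condition $J\ge r+2$ cannot be weakened for any initial ensemble. The usual initializations avoid the exceptional set.

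\begin{proposition}\label{prop:generic}
Draw $J\ge2$ initial particles independently from a law that has a density on an affine subspace, for example any Gaussian. Let $m\ge1$ be the dimension of the image of this subspace under $H$. Then almost surely $r=\min(J-1,m)$ and $(\lambda_\ell)\notin\cZ_{r,J}$. If a copy of $v_0^{(1)}$ is appended, then $r$ is unchanged and the new eigenvalues almost surely lie outside $\cZ_{r,J+1}$.
\end{proposition}

Every such ensemble with $J\le m+1$ is therefore in the critical case $J=r+1$ and fails with probability~\eqref{eq:prob}. This is consistent with the small-ensemble experiment in~\cite[Section~6.1]{SQ}. Appending one duplicate particle, with its own data perturbation, restores almost sure convergence.

Near the threshold $E$ is almost square, so $\beta$ is typically small and convergence is slow. A constant factor more particles makes it fast, as the next result shows. Write $E=[E_1,E_2]$ with $E_1\in\R^{r\times r}$, and let
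\[
\kappa=\lambda_{\min}\begin{bmatrix}I&E_1^\top\\E_1&EE^\top\end{bmatrix}\in[0,1].
\]

\begin{theorem}\label{thm:rate}
The following hold for every initial ensemble.
\begin{enumerate}[(a)]
\item For all $i\ge0$ and all $j$,
\[
\|P\omega_{i+1}^{(j)}\|_H\le\frac{\|P\omega_0^{(j)}\|_H}{1+\lambda_r}\,
\min\Big\{\Big(1+\frac{\kappa\lambda_r}{1+\lambda_r}\Big)^{-i},\ e^{4/\sqrt{\lambda_r}}(1+\kappa)^{-i}\Big\}.
\]
\item If $J\ge2r+1$, then $\kappa>0$ almost surely. For any $J$ and $t>0$, with probability at least $1-2e^{-t^2/2}$,
\[
\kappa\ge1-4(\sqrt r+t)/\sqrt{J-1}.
\]
\item For all $i\ge0$, $\lambda_{\min}(X_iX_i^\top)^{-1/2}\ge\lambda_r^{-1/2}-i\|E\|$.
\end{enumerate}
\end{theorem}

As $J\to\infty$ we have $\kappa\to1$. The first term of the minimum then becomes $(1-\gamma)^i$, which recovers~\eqref{eq:old}. The second gives the rate $2^{-i}$, whatever the initial covariance, after a delay of order $\lambda_r^{-1/2}$. Neither feature can be improved. The rate is exact by Theorem~\ref{thm:main}(a), because $\beta\to1$. By part~(c), the smallest variance needs order $\lambda_r^{-1/2}$ iterations to reach a constant fraction of its limit.

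\section{Exact sampling for linear Bayesian inverse problems}\label{sec:bayes}

We now apply these results to the regularized problem~\eqref{eq:rls}. Probabilities in this section include the draw of the initial ensemble.

\begin{corollary}
Run~\eqref{eq:alg} on~\eqref{eq:rls}, with $J\ge2$ initial particles drawn independently from a density on $\R^d$.
\begin{enumerate}[(a)]
\item The particles converge almost surely to independent samples of $\cN(\mu_{\rm pos},\Gpos)$ if and only if $J\ge d+2$.
\item Suppose the initial law is the prior and $J-1\ge64(\sqrt d+t)^2$ with $t>0$. Then with probability at least $1-3e^{-t^2/2}$, for all $i$ and $j$,
\[
\big|\Gpos^{-1/2}\omega_i^{(j)}\big|\le(5/6)^i\,\big|\Gpos^{-1/2}\omega_0^{(j)}\big| .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The forward operator in~\eqref{eq:rls} is injective. For $J\ge d+1$ we therefore have $r=d$, $P=I$ and $\zeta^{(j)}=0$. If $J\ge d+2$, apply Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:generic}. If $J=d+1$, then with positive probability the limits lie in a hyperplane, which $d+1$ independent posterior samples almost surely do not.

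If $J\le d$, then $r=J-1$, and the particles stay in their initial affine hull, which is a translate of $\ran P$. By Theorems~\ref{thm:main}(b) and~\ref{thm:prob}, the $J$ limits are again affinely dependent with positive probability. This proves~(a).

For~(b), $\Gpos^{-1}\succeq\Gpr^{-1}$ implies $\lambda_r\ge\lambda_{\min}(\Gpr^{-1/2}C_0\Gpr^{-1/2})$. By~\eqref{eq:DS} below, this is at least $(7/8)^2$ with probability at least $1-e^{-t^2/2}$. Theorem~\ref{thm:rate}(b) gives $\kappa\ge\frac12$. Then $\lambda_r$ and $\kappa\lambda_r/(1+\lambda_r)$ both exceed $\frac15$, and Theorem~\ref{thm:rate}(a) applies.
\end{proof}

The ensemble size and contraction factor in~(b) do not depend on $H$, $\Gamma$ or the prior.

\section{Linear Analysis}\label{sec:analysis}

Section~\ref{sec:obs} studies the iteration~\eqref{eq:f} for the observed anomalies. Section~\ref{sec:state} returns to the particles and proves the results of Section~\ref{sec:results}.

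\subsection{Analysis in observation space}\label{sec:obs}

Sections~\ref{sec:limit}--\ref{sec:one} are deterministic: $E\in\R^{r\times N}$ is a fixed matrix of rank $r$, and $X_0\in\R^{r\times N}$ is arbitrary. We show that every orbit converges and then determine which limits occur. Section~\ref{sec:sign} computes a Gaussian probability.

\subsubsection{Limits and orientation}\label{sec:limit}

For a matrix $X$ put
\[
D=X-E,\qquad R=X^\top D,\qquad T=(I+X^\top X)^{-1},\qquad Z=TR .
\]
A subscript $+$ denotes evaluation at $f(X)$, and a subscript $i$ evaluation at $X_i$. From $X^\top(I+XX^\top)^{-1}=TX^\top$ we obtain
\begin{equation}\label{eq:ids}
X_+=X(I-Z),\qquad X^\top D_+=Z,\qquad R_+=(I-Z)^\top X^\top D_+=Z-Z^\top Z .
\end{equation}

\begin{lemma}\label{lem:limit}
Along every orbit, $\sum_i|R_i|^2<\infty$ and $X_i\to\Pi E$ for some orthogonal projector $\Pi$ of $\R^r$.
\end{lemma}

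\begin{proof}
Since $D_i=(I+X_iX_i^\top)D_{i+1}$,
\[
D_i^\top D_i-D_{i+1}^\top D_{i+1}\succeq2D_{i+1}^\top X_iX_i^\top D_{i+1}=2Z_i^\top Z_i .
\]
So the orbit is bounded, $D_i^\top D_i$ converges, and $Z_i$ and $R_i=(I+X_i^\top X_i)Z_i$ are square summable. Any accumulation point $X_*$ satisfies $X_*^\top(X_*-E)=0$. Hence $X_*=\Pi E$, where $\Pi$ is the orthogonal projector onto $\ran X_*$. Then $E^\top(I-\Pi)E=\lim D_i^\top D_i$. This determines $\Pi$ because $E$ has rank $r$, so the accumulation point is unique.
\end{proof}

Every matrix $\Pi E$ is a fixed point of $f$, and we call $k=r-\rank\Pi$ its \emph{corank}. The desired limit $E$ is the only one of corank zero. For square matrices there is an obstruction to reaching it.

\begin{lemma}\label{lem:orient}
If $N=r$, then $\sgn\det X_i=\sgn\det X_1$ for all $i\ge1$.
\end{lemma}

\begin{proof}
For any $X$, the matrix $W=(I+XX^\top)^{-1}[X,-I]$ satisfies $WW^\top=(I+XX^\top)^{-1}$, so $\|W\|\le1$. Also $D_+z=W\binom{z}{Ez}$ for $z\in\R^N$. Hence $|D_iz|^2\le|z|^2+|Ez|^2$ for $i\ge1$, and
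\[
2z^\top X_i^\top Ez=|X_iz|^2+|Ez|^2-|D_iz|^2\ge-|z|^2 .
\]
Thus $I+X_i^\top E$ has positive definite symmetric part, and so positive determinant. The claim follows on writing~\eqref{eq:f} as
\begin{equation}\label{eq:factor}
f(X)=(I+XX^\top)^{-1}X(I+X^\top E).\qedhere
\end{equation}
\end{proof}

\subsubsection{The iteration near a rank-deficient fixed point}\label{sec:normal}

Fix $X_*=\Pi E$ of corank $k\ge1$, so that $\dim\ker X_*=N-r+k$. For $X$ near $X_*$, let $Q$ be the spectral projector of $X^\top X$ for its $N-r+k$ smallest eigenvalues, and let $\widetilde Q$ be that of $XX^\top$ for its $k$ smallest. Both are smooth in $X$. Also $XQ=\widetilde QX$, and $Q$ commutes with $T$. Define
\[
Y=(I-Q)R,\qquad V=QRQ .
\]
We will see that $Y$ is contracted, while $V$ moves slowly.

We need to control differences of remainder terms as well as their sizes, so we record their structure. In the ring of germs of smooth functions at $X_*$, let $\cI$ be the ideal generated by the entries of $Y$ and $V$. Let $\cJ$ be the ideal generated by the entries of $Y$ and the products of two entries of $V$. Then $\cI^2\subset\cJ\subset\cI$. A matrix belongs to an ideal if all its entries do.

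\begin{lemma}\label{lem:normal}
With $\Theta=T(I-Q)$, which has spectral norm less than $1$ at $X_*$,
\begin{equation}\label{eq:normal}
X_+-X\in\cJ,\qquad Y_+-\Theta Y\in\cI^2,\qquad V_+-(V-V^\top V)\in\cI\cJ .
\end{equation}
\end{lemma}

\begin{proof}
Let $F=\widetilde QDQ$, so that $V=(XQ)^\top F$. At $X_*$ we have $F=-EQ$. This has rank $k$, because $E$ maps $\ker(\Pi E)$ onto $\ker\Pi$. So $F^\dagger=F^\top(FF^\top+I-\widetilde Q)^{-1}$ is smooth near $X_*$, and $FF^\dagger=\widetilde Q$. It follows that $(XQ)^\top=VF^\dagger$ and $R=Y+VF^\dagger D$. Hence $XQ$, $R$ and $Z$ lie in $\cI$.

By~\eqref{eq:ids}, $X-X_+=XTY+(XQ)TR\in\cJ$. Integrating the derivative of $Q$ along the segment from $X$ to $X_+$ gives $Q_+-Q\in\cJ$. Therefore $Y_+=(I-Q_+)(Z-Z^\top Z)$ equals $(I-Q)Z=\Theta Y$ modulo $\cI^2$.

Next, $TQ-Q=-T(XQ)^\top(XQ)\in\cI^2$, so $Z-\Theta Y-QR\in\cI^3$. This gives $QZQ-V\in\cI^3$ and $ZQ-V\in\cJ$. Modulo $\cI\cJ$, we conclude that $V_+\equiv QZQ-(ZQ)^\top(ZQ)\equiv V-V^\top V$.
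\end{proof}

Let $\cB_\epsilon$ be the closed set of points whose entire forward orbit satisfies $|X_i-X_*|\le\epsilon$. Below, $\epsilon$ is sufficiently small. The constants $c>0$ and $\vartheta\in(0,1)$, and those in $O(\cdot)$, depend only on $E$ and $X_*$, and $c$ may change from line to line. For an orbit in $\cB_\epsilon$ put
\[
\rho_i=|Y_i|+|V_i|,\qquad w_i=|Y_i|+|V_i|^2,\qquad
\sigma_i=\sum_{l\ge i}w_l,\qquad G_i=\sum_{l\ge i}V_l^\top V_l\succeq0 .
\]
Elements of $\cI$ are $O(\rho_i)$, elements of $\cJ$ are $O(w_i)$, and $\rho_i\le c\epsilon$.

\begin{lemma}\label{lem:trapped}
Along any orbit in $\cB_\epsilon$,
\begin{equation}\label{eq:trapped}
\rho_i\le c\sigma_i,\qquad\sigma_i\le c\epsilon,\qquad\sigma_i^2\le cw_i,\qquad |V_i-G_i|\le cw_i .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}, $G_i$ is finite and $V_i\to0$. The second relation in~\eqref{eq:normal} gives
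\begin{equation}\label{eq:Y}
|Y_{i+1}|\le\vartheta|Y_i|+c|V_i|^2 .
\end{equation}
Summing yields $\sigma_i\le c(|Y_i|+\tr G_i)<\infty$. Summing the third relation from $i$ to infinity yields
\begin{equation}\label{eq:VG}
|V_i-G_i|\le c\sum_{l\ge i}\rho_lw_l\le c\epsilon\sigma_i .
\end{equation}
Taking traces, $\tr G_i\le c|V_i|+c\epsilon\sigma_i$. For small $\epsilon$ it follows that $\sigma_i\le c\rho_i$. This proves the second claim, and also the third because $\rho_i^2\le2w_i$. Since $|Y_i|$ and $|G_i|$ are at most $\sigma_i$, \eqref{eq:VG} proves the first claim. As $\sigma_l$ is nonincreasing, the sum in~\eqref{eq:VG} is then at most $c\sigma_i^2\le cw_i$.
\end{proof}

\subsubsection{Most rank-deficient limits are avoided}

The term $V^\top V$ in~\eqref{eq:normal} is symmetric, so the skew-symmetric part of $V$ is nearly conserved. On a trapped orbit it must also tend to zero. This constrains the starting point as soon as $V$ acts on a space of dimension at least two.

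\begin{proposition}\label{prop:null}
For Lebesgue almost every $X_0$, the limit of $X_i$ has corank $0$ if $N>r$, and corank at most $1$ if $N=r$.
\end{proposition}

\begin{proof}
The limits to be excluded are those with $k\ge1$ and $N-r+k\ge2$. Fix such an $X_*$. Steps 1--3 show that $\cB_\epsilon$ is null for some $\epsilon>0$.

\emph{Step 1: differences of trapped orbits.}
Take two orbits $X_i$ and $X_i'$ in $\cB_\epsilon$, and let $\delta$ denote the difference of a quantity between them. In this proof $w_i$ and $\sigma_i$ denote the sums of these quantities over the two orbits, and $\bar G_i=(G_i+G_i')/2$. We still have $\sigma_i-\sigma_{i+1}=w_i\ge\sigma_i^2/c$ and $\|\bar G_i\|\le\sigma_i\le c\epsilon$. Set
\[
\phi_i=\sigma_i|\delta Y_i|+w_i|\delta X_i|,\qquad \phi=\sum_{i\ge0}\phi_i .
\]
The sum is finite because $|\delta Y_i|\le w_i$.

Apply the product rule for differences, using~\eqref{eq:trapped} and $|\delta V_i|\le c|\delta X_i|$. For a fixed element $g$ of one of our ideals this gives
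\[
|\delta g_i|\le c\begin{cases}
|\delta Y_i|+\sigma_i|\delta V_i|+w_i|\delta X_i|,&g\in\cJ,\\
\sigma_i|\delta V_i|+\phi_i,&g\in\cI^2,\\
\phi_i,&g\in\cI\cJ .
\end{cases}
\]
Also $\delta(V^\top V)=\bar V^\top\delta V+\delta V^\top\bar V$, where $\bar V_i=(V_i+V_i')/2=\bar G_i+O(w_i)$. Hence~\eqref{eq:normal} implies
\begin{align}
|\delta X_{i+1}|&\le|\delta X_i|+c\big(|\delta Y_i|+\sigma_i|\delta V_i|+\phi_i\big),\label{eq:dX}\\
|\delta Y_{i+1}|&\le\vartheta|\delta Y_i|+c\big(\sigma_i|\delta V_i|+\phi_i\big),\label{eq:dY}\\
\delta V_{i+1}&=\delta V_i-\bar G_i\delta V_i-\delta V_i^\top\bar G_i+O(\phi_i).\label{eq:dV}
\end{align}

\emph{Step 2: the skew part is small.}
Write $\delta V_i=\Sigma_i+A_i$ with $\Sigma_i$ symmetric and $A_i$ skew. The skew part of~\eqref{eq:dV} reads $A_{i+1}=A_i+O(\phi_i)$. Since $A_i\to0$, we get $|A_i|\le c\phi$ for all $i$.

Because $0\preceq\bar G_i\preceq I$, the map $\Sigma\mapsto\Sigma-\bar G_i\Sigma-\Sigma\bar G_i$ does not increase the Frobenius norm. So the symmetric part of~\eqref{eq:dV} gives $|\Sigma_{i+1}|\le|\Sigma_i|+2\sigma_i|A_i|+c\phi_i$. Put $t_i=\sum_{l<i}\sigma_l$ and $b=|\delta X_0|+\phi$. Summing this inequality, then~\eqref{eq:dY}, then~\eqref{eq:dX}, gives in turn
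\[
|\delta V_i|\le cb(1+t_i),\qquad
\sum_{l\le i}|\delta Y_l|\le cb(1+t_i)^2,\qquad
|\delta X_i|\le cb(1+t_i)^2 .
\]
From $\sigma_{i+1}\le\sigma_i(1-\sigma_i/c)$ we get $\sigma_i\le\sigma_0e^{-t_i/c}$. Thus $(1+t_i)^2\le c\sqrt{\sigma_0/\sigma_i}$ whenever $\sigma_i>0$. Exchanging the order of summation in $\sum_l\sigma_l|\delta Y_l|$, we find
\[
\phi=\sum_iw_i\Big(|\delta X_i|+\sum_{l\le i}|\delta Y_l|\Big)
\le cb\sqrt{\sigma_0}\sum_{i:\,\sigma_i>0}\frac{\sigma_i-\sigma_{i+1}}{\sqrt{\sigma_i}}
\le2cb\sigma_0 .
\]
So $\phi\le c\epsilon(|\delta X_0|+\phi)$, and for small $\epsilon$ we conclude that
\begin{equation}\label{eq:cone}
|A_0|\le c\epsilon\,|\delta X_0| .
\end{equation}

\emph{Step 3: the trapped set is null.}
At $X_*$ we have $R=0$ and $X_*Q=0$. The derivative of $V$ there is therefore $dV[\Delta]=-Q\Delta^\top EQ$. Since $k\ge1$ and $\dim\ker X_*\ge2$, there are orthonormal $z_1,z_2\in\ker X_*$ with $Ez_1\ne0$. For $\Delta=Ez_1z_2^\top$,
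\[
z_2^\top dV[\Delta]z_1=-|Ez_1|^2,\qquad z_1^\top dV[\Delta]z_2=0 .
\]
So the skew part of $dV[\Delta]$ has norm $c_0>0$. If two points of $\cB_\epsilon$ differ by $h\Delta$ with $h\in\R$, then $|A_0|\ge(c_0-c\epsilon)|h|$. For small $\epsilon$, \eqref{eq:cone} forces $h=0$. The closed set $\cB_\epsilon$ thus meets each line parallel to $\Delta$ at most once, and it is null by Fubini's theorem.

\emph{Step 4: from local to global.}
Countably many of the open balls $\{|X-X_*|<\epsilon(X_*)\}$ cover all the fixed points to be excluded. An orbit converging to one of these points eventually enters one of the corresponding null sets $\cB_\epsilon$. The map $f$ is real analytic on $\R^{r\times N}$, and its derivative at $E$ is the invertible map $\Delta\mapsto(I+EE^\top)^{-1}\Delta$. Hence $f$ is a local diffeomorphism off a null set, and preimages of null sets under $f$ are null. The excluded starting points therefore lie in a countable union of null sets.
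\end{proof}

\subsubsection{Limits of corank one}\label{sec:one}

The remaining rank-deficient limits can be approached from only one side.

\begin{lemma}\label{lem:one}
Let $N=r$. Suppose that $X_i$ tends to a limit $X_*$ of corank one, and that $\det X_i\ne0$ for all $i\ge1$. Then $\det(X_iE^\top)<0$ for all large $i$, and $|X_i-X_*|\asymp1/i$.
\end{lemma}

\begin{proof}
Near $X_*$ write $Q=qq^\top$ and $\widetilde Q=\tilde q\tilde q^\top$ with smooth unit vectors $q,\tilde q$. Then $Xq=s\tilde q$, where $|s|$ is the least singular value of $X$. Also $V=\alpha qq^\top$ with $\alpha=s\,\tilde q^\top Dq$. At $X_*$ we have $\tilde q^\top Dq=-\tilde q^\top Eq$, which is nonzero because $F$ has rank one.

Put $h(X)=\det(X(I-Q)+\tilde qq^\top)\neq0$, so that $\det X=s\,h(X)$. At $X_*$, the function $z\mapsto\det(X_*+\tilde qz^\top)$ is linear and vanishes on $q^\perp$. Since $E=X_*+\tilde q\tilde q^\top E$, this gives $\det E=(\tilde q^\top Eq)\,h(X_*)$. Hence, near $X_*$,
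\begin{equation}\label{eq:detalpha}
\det(XE^\top)=-\alpha\,g(X),\qquad g\text{ smooth},\quad g(X_*)=h(X_*)^2>0 .
\end{equation}

For large $i$ we thus have $\alpha_i\ne0$. Moreover $\alpha_{i+1}/\alpha_i\to1$, because $\det X_{i+1}/\det X_i=\det(I-Z_i)\to1$. Dividing~\eqref{eq:Y} by $\alpha_{i+1}^2$ now shows that $|Y_i|/\alpha_i^2$ is bounded. The trace of the third relation in~\eqref{eq:normal} becomes $\alpha_{i+1}=\alpha_i-\alpha_i^2+o(\alpha_i^2)$. Therefore $1/\alpha_{i+1}-1/\alpha_i\to1$, and so $i\alpha_i\to1$.

The sign claim follows from~\eqref{eq:detalpha}. Finally, $|s_i|\le|X_i-X_*|\le c\sum_{l\ge i}w_l$, and both bounds are of order $1/i$.
\end{proof}

\subsubsection{The probability of the wrong orientation}\label{sec:sign}

When $B$ is a multiple of the identity, the next lemma computes the two-point spin correlation of the real Ginibre ensemble, whose large-dimension limit appears in work of Tribe and Zaboronski~\cite{TZ}. We adapt their observation that a signed count of real eigenvalues removes the absolute value from the Jacobian of~\cite{EKS}.

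\begin{lemma}\label{lem:sign}
Let $G\in\R^{r\times r}$ have independent $\cN(0,1)$ entries, let $B$ be a fixed invertible matrix, and let $\theta$ be uniform on the unit sphere. Then
\[
\Prob\big(\det G\,\det(G+B)<0\big)=\E\,\Phi(|B\theta|)-\tfrac12 .
\]
\end{lemma}

\begin{proof}
The case $r=1$ is immediate, so let $r\ge2$. Put $p(t)=\det(G+tB)$, and split off the first columns: $G=[g,G']$ and $B=[b,B']$. Rank-deficient $r\times(r-1)$ matrices have codimension two, so almost surely $G'+tB'$ is injective for all real $t$. Fix such a $G'$. For $t\in(0,1)$ and $\xi\in\R^{r-1}$ set
\[
z=\tbinom1\xi,\qquad \Psi(t,\xi)=-G'\xi-tBz .
\]
Then $\Psi(t,\xi)=g$ means $(G+tB)z=0$, so the zeros of $p$ in $(0,1)$ correspond bijectively to the points of $\Psi^{-1}(g)$. At such a point, column operations give $p(s)=(s-t)\det[Bz,G'+sB']$. In particular $|p'(t)|$ is the absolute Jacobian determinant of $\Psi$.

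By Sard's theorem these zeros are almost surely simple, and also $p(0)p(1)\ne0$ almost surely. The signs of $p'$ at consecutive zeros alternate, so
\[
\mathbf 1\{p(0)p(1)<0\}=\sum_{(t,\xi)\in\Psi^{-1}(g)}\sgn\big(-p(0)p'(t)\big).
\]
The sum has at most $r$ terms. We may therefore integrate over $g$ by the area formula, and then over $G'$ by Fubini's theorem. Since $Gz\sim\cN(0,|z|^2I)$, the probability we seek equals
\[
\int_{\R^{r-1}}\int_0^1\frac{e^{-t^2|B\theta|^2/2}}{(2\pi)^{r/2}|z|^r}\;
\E\big[\sgn(-p(0))\,p'(t)\,\big|\,Gz=-tBz\big]\,dt\,d\xi,\qquad\theta=\frac z{|z|}.
\]

Complete $\theta$ to a rotation $[\theta,\theta_\perp]$. Under the conditioning, $G\theta_\perp$ is still standard Gaussian, and $p(s)=(s-t)\det[B\theta,(G+sB)\theta_\perp]$. Rotating $B\theta$ onto the first axis turns the conditional expectation into
\[
|B\theta|\;\E\big[\sgn(\det G'')\det(G''+B'')\big],
\]
where $G''$ is standard Gaussian of size $r-1$ and $B''$ is deterministic. Expand the last determinant by multilinearity in the rows. A term that uses a row of $B''$ contributes zero, since negating that row of $G''$ changes only the factor $\sgn\det G''$. What remains is $|B\theta|\,\E|\det G''|$.

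The measure $|z|^{-r}d\xi$ is surface measure on a hemisphere, and $|B\theta|$ is even in $\theta$. Integrating over $t$, the probability equals $c_r\big(\E\,\Phi(|B\theta|)-\frac12\big)$, with $c_r$ depending only on $r$. For $B=\tau I$ and $\tau\to\infty$, it tends to $\Prob(\det G<0)=\frac12$. Hence $c_r=1$.
\end{proof}

\subsection{Analysis in state space}\label{sec:state}

We return to Gaussian $E$ and $X_0=[\Lambda^{1/2},0]$. Section~\ref{sec:threshold} proves the threshold results, and Section~\ref{sec:nonasym} proves the non-asymptotic bound.

\subsubsection{The ensemble size threshold}\label{sec:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Here $X_0=\Lambda^{1/2}$, so~\eqref{eq:factor} gives $X_1=(I+\Lambda)^{-1}\Lambda(E+\Lambda^{-1/2})$. Thus $\det(X_1E^\top)$ has the sign of $\det E\,\det(E+\Lambda^{-1/2})$, and it is almost surely nonzero. Lemma~\ref{lem:sign} with $G=\sqrt NE$ and $B=\sqrt N\Lambda^{-1/2}$ gives~\eqref{eq:prob}. If the determinant is negative, then $\det(X_iE^\top)<0$ for all $i\ge1$ by Lemma~\ref{lem:orient}. Since $\det(EE^\top)>0$, $X_i$ cannot tend to $E$.
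\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The exceptional set.}
For $X_0\in\R^{r\times N}$, let $\pi(X_0)$ be the probability that the limit of the orbit has a corank excluded by Proposition~\ref{prop:null}. The limit is a Borel function of $(X_0,E)$, so Fubini's theorem gives $\pi=0$ almost everywhere.

For orthogonal $O_1,O_2$, the substitution $(X,E)\mapsto(O_1XO_2,O_1EO_2)$ preserves both~\eqref{eq:f} and the law of $E$. So $\pi$ depends only on the ordered eigenvalues of $X_0X_0^\top$. Let $\cZ_{r,J}$ be the set of ordered positive eigenvalue vectors at which $\pi>0$. For standard Gaussian $X_0$ these eigenvalues have an almost everywhere positive density on the ordered cone, so $\cZ_{r,J}$ is null. For $J\ge2r+1$ it is empty by Theorem~\ref{thm:rate}(a,b), which is proved independently below.

Now let $(\lambda_\ell)\notin\cZ_{r,J}$. If $J\ge r+2$, the limit is almost surely $E$. If $J=r+1$, it almost surely has corank $0$ or $1$. By Lemmas~\ref{lem:orient} and~\ref{lem:one}, the corank is $0$ when $\det(X_1E^\top)>0$ and $1$ when $\det(X_1E^\top)<0$.

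\emph{Part (a): the rate.}
Since $X_iX_i^\top\to EE^\top\succ0$, \eqref{eq:M} shows that $M_i$, and hence $D_i$, decays geometrically. Put
\[
W_i=(1+\beta)(I+X_iX_i^\top)^{-1},\qquad W=(1+\beta)(I+EE^\top)^{-1}.
\]
Then $\sum_i\|W_i-W\|<\infty$, and every power of $W$ has norm one. For $i_0$ large and all $i>i_0$,
\[
\|W_{i-1}\cdots W_{i_0}-W^{i-i_0}\|\le\prod_{l\ge i_0}(1+\|W_l-W\|)-1\le\tfrac12 .
\]
As $M_{i_0}$ is invertible, $\|M_i\|\asymp(1+\beta)^{-i}$. The vectors $x_0^{(j)}-e^{(j)}$ span $\R^r$ because $D_0$ has rank $r$. So $\max_j\|P\omega_i^{(j)}\|_H\asymp\|M_i\|$.

\emph{Part (a): the $S$-component.}
Let $L_i=S\cA[v_i]=\cA[v_i]-UX_i$. Its columns lie in $\ran C_0$, and $\Gamma^{-1/2}HL_i=OX_i-OX_i=0$. By~\eqref{eq:v},
\begin{equation}\label{eq:S}
L_{i+1}=L_i(I-Z_i),\qquad
Sv_{i+1}^{(j)}-Sv_i^{(j)}=-L_iX_i^\top(I+X_iX_i^\top)^{-1}M_i\big(x_0^{(j)}-e^{(j)}\big).
\end{equation}
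Since $\|X^\top(I+XX^\top)^{-1}\|\le\frac12$, we have $\|Z_i\|\le\frac12\|M_i\|\|D_0\|$, which is summable. So $L_i$ is bounded, and the increments in~\eqref{eq:S} sum to a vector $\zeta^{(j)}\in\ran C_0\cap\ker H$.

\emph{Part (b).}
Here $X_i\to X_*=(I-\tilde q\tilde q^\top)E$ for a unit vector $\tilde q$. Hence $M_i=D_iD_0^{-1}$ converges to $M_\infty=-\tilde q\tilde q^\top ED_0^{-1}\ne0$, and $\|M_i-M_\infty\|\asymp1/i$ by Lemma~\ref{lem:one}. By~\eqref{eq:M}, each $x_i^{(j)}$ converges, at the stated maximal rate, to a limit that differs from $e^{(j)}$ by a multiple of $\tilde q$. These multiples are not all zero. Since $\tilde q^\top X_*=0$, all the limits have the same component along $\tilde q$. Take $u=U\tilde q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
In orthonormal coordinates on the $m$-dimensional image, $\Gamma^{-1/2}H\cA[v_0]$ (for a fixed choice of $\Omega$) is an $m\times N$ matrix with a density. Its law is absolutely continuous with respect to that of a standard Gaussian matrix. So it has rank $\min(m,N)$ almost surely, and its nonzero squared singular values $\lambda_\ell$ have a joint density. Appending a duplicate multiplies this matrix on the right by a fixed $N\times(N+1)$ matrix $B$ of rank $N$. The nonzero singular values are the same if we multiply by the invertible matrix $(BB^\top)^{1/2}$ instead, so they again have a density.
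\end{proof}

\subsubsection{Non-asymptotic residual bounds}\label{sec:nonasym}

We use the following bounds from~\cite[Theorem~II.13]{DS}. For a standard Gaussian $a\times b$ matrix $G$ with $a\le b$, and $t>0$, each of the inequalities
\begin{equation}\label{eq:DS}
\|G\|\le\sqrt b+\sqrt a+t,\qquad \lambda_{\min}(GG^\top)^{1/2}\ge\sqrt b-\sqrt a-t
\end{equation}
holds with probability at least $1-e^{-t^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Write $\lambda=\lambda_r$ and $\psi(\mu)=\lambda\mu^2+(1-\mu)^2$. Define
\[
\mu_1=\frac1{1+\lambda},\qquad\mu_{i+1}=\frac{\mu_i}{1+\kappa\psi(\mu_i)} .
\]
For $\kappa=1$ this is the mean field recursion of~\cite[Proposition~3.2]{SQ}. We claim that $\|M_i\|\le\mu_i$ for $i\ge1$, which is clear for $i=1$. We have $X_i=M_i\Lambda^{1/2}[I,0]+(I-M_i)E$. So by the definition of $\kappa$, every unit vector $z$ satisfies
\[
|X_i^\top z|^2\ge\kappa\big(\lambda|M_i^\top z|^2+|z-M_i^\top z|^2\big)\ge\kappa\psi(|M_i^\top z|).
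\]
Since $\psi$ decreases on $[0,\mu_1]$, the bound $\|M_i\|\le\mu_i$ implies $X_iX_i^\top\succeq\kappa\psi(\mu_i)I$. The claim follows by induction from~\eqref{eq:M}. As $\psi\ge\lambda/(1+\lambda)$, it yields the first term of the minimum.

For the second term, write $\mu_i=(1-s_i)/(1+\lambda)$ with $s_i\in[0,1)$. Then $\psi_i=\psi(\mu_i)=(\lambda+s_i^2)/(1+\lambda)$, and
\[
h_i=s_{i+1}-s_i=(1-s_i)\frac{\kappa\psi_i}{1+\kappa\psi_i}\le\frac{1-s_i}2\sqrt{\lambda+s_i^2}.
\]
Hence $\sqrt{\lambda+s_{i+1}^2}\le\sqrt{\lambda+s_i^2}+h_i\le\frac{3-s_i}2\sqrt{\lambda+s_i^2}$. Using $(1+s)(3-s)^2/4\le\frac{64}{27}$ on $[0,1]$, we get
\[
\log\frac{1+\kappa}{1+\kappa\psi_i}\le\frac{\kappa(1-\psi_i)}{1+\kappa\psi_i}
=\frac{(1+s_i)h_i}{\lambda+s_i^2}
\le\frac{64}{27}\,\frac{h_i}{\lambda+s_{i+1}^2}
\le\frac{64}{27}\int_{s_i}^{s_{i+1}}\frac{ds}{\lambda+s^2}.
\]
The sum over $i$ is at most $32\pi/(27\sqrt\lambda)<4/\sqrt\lambda$. Therefore $\mu_{i+1}\le\mu_1e^{4/\sqrt\lambda}(1+\kappa)^{-i}$.

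(b) We have $\kappa>0$ exactly when $E_2\in\R^{r\times(N-r)}$ has rank $r$, which holds almost surely if $N\ge2r$. Put $\eta=(\sqrt r+t)/\sqrt N$, and assume $\eta<\frac14$, since otherwise the bound is trivial. By~\eqref{eq:DS}, with the stated probability $\beta\ge(1-\eta)^2$ and $\|E_1\|\le2\eta$. Then $\kappa\ge\min(1,\beta)-\|E_1\|\ge1-4\eta$.

(c) Let $s$ be the least singular value of $X_i$, with left singular vector $z$. By~\eqref{eq:factor},
\[
|X_{i+1}^\top z|=\frac{|X_i^\top z+s^2E^\top z|}{1+s^2}\le s(1+s\|E\|).
\]
So the reciprocal of the least singular value, with $1/0=\infty$, drops by at most $\|E\|$ per step.
\end{proof}

\begin{remark}\label{rem:zeta}
The term $\zeta^{(j)}$ is a sampling error. Let $N\ge2r$, and let $\Pi_0$ be the orthogonal projector onto the sum of the row spaces of $X_0$ and $E$. Then $X_i=X_i\Pi_0$ and $Z_i=\Pi_0Z_i\Pi_0$. With $a=\frac12\sum_{i\ge0}\|M_i\|$, \eqref{eq:S} gives
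\[
|\zeta^{(j)}|\le a\,e^{a\|D_0\|}\,|L_0\Pi_0|\,\|P\omega_0^{(j)}\|_H .
\]
By~\eqref{eq:proj} we have $L_0X_0^\top=0$, and the row space of $E_2$ is uniformly distributed. Hence $\E|L_0\Pi_0|^2=\frac r{N-r}\tr(SC_0S^\top)$. Let $J\to\infty$ with $r$ fixed and with $C_0$, $1/\lambda_r$ and $v_0^{(j)}$ bounded. Theorem~\ref{thm:rate} bounds $a$ in probability, so $\zeta^{(j)}=O(J^{-1/2})$ in probability.
\end{remark}

\section{Conclusion}\label{sec:concl}

For linear problems, the mean field convergence of ensemble Kalman RMLE in the observable and populated subspace already holds with $r+2$ particles, and this number is optimal. With $r+1$ particles the ensemble has an orientation that is frozen after the first step. If it disagrees with the orientation of the data perturbations, the ensemble loses one dimension. With a constant multiple of $r$ particles, the residual contracts at a rate independent of the problem after a delay of order $\lambda_r^{-1/2}$.

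Two questions remain. For $J\le2r$, our proof leaves out a null set of initial spectra. Random initializations avoid it, but we have not shown that it is empty. For nonlinear forward operators the reduction of Proposition~\ref{prop:reduce} is unavailable, and our results do not apply.

\end{document}
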